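# The number of auxiliary bits in liveness contracts for systems with full information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, up to constant factors, how many auxiliary bits are needed to split a liveness specification into component specifications that are realizable separately. The setting is finite turn-based games with full information, any number of components, and an adversarial environment. Component specifications may be arbitrary Boolean combinations of recurrence properties over edges. For jointly realizable GR($r$) objectives with $k$ predicates, $2\le r\le k$, the worst-case number of bits has order
$$\log r+\log\log\alpha(k).$$
Here $\alpha$ is the inverse of a length function for Higman's lemma. It is unbounded, and grows no faster than the inverse Ackermann function. Thus no fixed number of bits suffices for GR(2), even with two synchronous components. Yet three bits suffice for GR(2) whenever $k$ is at most a tower of 1000 twos. The lower bound in $r$ uses games in which the environment schedules the components. The constructed contracts exclude no correct behavior, and for fixed $r$ have size polynomial in the game graph and the objective. It is essential that the components choose the auxiliary values. With history-determined variables, $\Theta(\log k)$ bits are needed for every fixed $r\ge2$.

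## 1 Introduction

A system too large for one designer is assembled from components, each built to its own specification. Each of these specifications should be realizable whatever the other components do. In addition, any implementations of them should together satisfy the specification of the system. Such a collection of specifications is a *contract*.

Finding a contract differs from finding a centralized controller, even when every component observes everything. A controller remembers which goal it is pursuing. Components that were built separately have no such common memory, and each may end up waiting for another.

The usual remedy is to add auxiliary variables to the contract. This has a cost. Every added bit doubles the state space of each component. If the variables hold the entire memory of a controller, then the contract is little more than an implementation.

This work asks how many auxiliary bits are inherently needed. The answer is almost independent of the number of goals, and the small dependence that remains cannot be removed.

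## 2 Modular design by contract

Abadi and Lamport [1] studied the conjunction of assume-guarantee specifications, where circular liveness assumptions are the main obstacle. Chatterjee, Henzinger, and Jobstmann [2] constructed safety and strong fairness assumptions that make a specification realizable.

The starting point for this work is the paper of Filippidis and Murray [3]. They construct contracts for recurrence goals, and try to avoid auxiliary variables. They give games that admit no suitable GR(1) assumption over nodes, and so turn to nested specifications. For several goals, they argue that coordination is unavoidable, and have a leader announce the current goal in an integer variable. Later versions prove that nested contracts with communication variables always exist [4], and remove the nesting with a further counter [5]. The counterexamples concern one format of specification. They leave open how much coordination is needed when the format is unrestricted.

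Anand, Mallik, Nayak, and Schmuck [6] compute assumptions that retain every cooperative solution. Anand, Nayak, and Schmuck [7] use them to obtain separately realizable specifications whose conjunction is equivalent to the objective. We call such contracts *exact*. Their games have two cooperating players with parity objectives, and no third, adversarial party. Avni et al. [8] study coordination in a different model, where a random scheduler interleaves policies on a graph.

To our knowledge, no earlier work gives matching bounds on the auxiliary state of a contract.

## 3 Games

Games whose winner depends on the set of recurring edges are Muller games. They are determined, with finite-memory strategies [9], and a latest appearance record suffices as memory [10, 11]. Zielonka [12] described their recursive structure. Dziembowski, Jurdziński, and Walukiewicz [13] used it to find the exact memory that a single controller needs.

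Our question is the counterpart for contracts. Private memory is free, and only the state that the specifications mention is counted. Proposition 1 below is standard, and the recursion in Section 6.1 follows [12, 13]. The bounds also rely on the theorems of Higman [14] and Ramsey [15], and on Friedman's estimate for long sequences of words [16].

## 4 Proposed approach

The table gives the worst-case number of auxiliary bits, over all finite game graphs and all numbers of players, for objectives that the players can win together.

| Objective with $k$ predicates | Arbitrary auxiliary variables | History variables only |
|---|---|---|
| GR($r$), fixed $r\ge2$ | $\Theta(\log\log\alpha(k))$ | $\Theta(\log k)$ |
| Any Boolean combination of recurrence properties | $\Theta(\log k)$ | $\Omega(k)$ |

The obstruction is as follows. In order to win, a player must sometimes confine itself to a subset of its moves, depending on what the environment did long ago. Two players may each confine themselves, expecting the other to make the move that is needed. The recurring moves do not reveal who is at fault, because a player confined to a set $S$ looks the same as one that may use $S'\supsetneq S$ and is being slow.

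So the players need not announce their goals. It suffices to label moves so that *no labeled set is properly contained in another*. The recurring labels then show whether a player has used every move that it is willing to use. Such labelings come from sequences of words in which no word is a subsequence of a later one. These sequences are always finite, but can be extremely long.

Section 6 builds contracts from such sequences. Section 7 shows that this cannot be substantially improved, whatever protocol the players follow. Section 8 treats history variables.

## 5 Preliminaries

We write $[m]=\{1,\dots,m\}$. Logarithms are to base 2.

### 5.1 Turn-based games

A *game graph* is a finite directed multigraph $(V,E)$ in which every node has an outgoing edge. Each node is owned by the *environment*, or by one of the *players* $0,\dots,n-1$. The players together form the *team*. An edge belongs to the owner of its source. The owner of the current node chooses the next edge, knowing the whole play so far. A game is *synchronous* if the owners move in a fixed cyclic order.

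For $X\subseteq E$, let $V(X)$ be the set of sources of edges in $X$, and $X_v$ the set of edges in $X$ that leave $v$.

**Definition 1 (Subgames).** A *subgame* is a nonempty set $X\subseteq E$ whose edges all end in $V(X)$. A *loop* is a strongly connected subgame. Let $J$ be a set of owners. A subgame $X$ is *$J$-closed in* a subgame $Y$ if $X\subseteq Y$, and $X_v=Y_v$ for every $v\in V(X)$ owned by a member of $J$. *Closed*, without a qualifier, means closed for the team.

Being $J$-closed is transitive. The loops are exactly the sets of edges that *recur*, that is, occur infinitely often, in some play.

### 5.2 Liveness formulae

A *predicate* is a set of edges. A *liveness formula* is a Boolean combination of recurrence formulae $\Box\Diamond P$, where $P$ is a predicate. Its truth depends only on the loop of a play, so we also evaluate it on loops. A *GR($r$) formula* is a conjunction of at most $r$ *pairs*
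$$\bigwedge_{A\in\mathcal A_p}\Box\Diamond A\ \to\ \bigwedge_{G\in\mathcal G_p}\Box\Diamond G .$$
The number $r$ is called the rank.

Call a positive Boolean combination of recurrence formulae *monotone*. Since $\Box\Diamond P\vee\Box\Diamond Q\equiv\Box\Diamond(P\cup Q)$, conjunctive normal form turns a monotone formula into a conjunction of recurrence formulae. So an implication between monotone formulae over $m$ predicates is a single pair, with at most $2^m$ predicates.

A set $J$ of owners *wins $\psi$ on* a subgame $X$ if it can enforce $\psi$ from every node of $X$, when all moves are restricted to $X$. Let $\bar J$ denote the remaining owners.

We use the following classical facts [9, 10, 11]. From each node, either $J$ can enforce $\psi$ or $\bar J$ can enforce $\neg\psi$. If $\psi$ has $k$ predicates, so that the edges fall into at most $2^k$ classes, then one strategy with at most $(2^k+1)!$ memory states wins from all winning nodes.

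**Proposition 1 (Winning loops).** Let $\psi$ be a liveness formula, and $Y$ a subgame.

(a) If $J$ wins $\psi$ on $Y$, then it wins $\psi$ on every subgame that is $J$-closed in $Y$.

(b) If $J$ can enforce $\psi$ in $Y$ from some node, then there is a loop $X$, $\bar J$-closed in $Y$, such that $X$ satisfies $\psi$ and $J$ wins $\psi$ on $X$.

*Proof.* In (a), only the opponents lose moves. For (b), take the reachable product of $Y$ with a finite-memory winning strategy. Let $X$ be the projection of a bottom strongly connected component. It is a $\bar J$-closed loop, and the strategy wins from each of its nodes without leaving it. The opponents can traverse every edge of the component infinitely often, so $X$ satisfies $\psi$. ∎

### 5.3 Contracts

A *game* consists of a game graph and a liveness formula $\varphi$, the *objective*. We always assume that the team wins $\varphi$ on $E$. This amounts to first restricting the graph to the winning set of the team, as in [2, 3].

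**Definition 2 (Auxiliary variables).** An *extension with $q$ values* assigns to each $z\in[q]$ and $e\in E$ a nonempty set $\delta(z,e)\subseteq[q]$. This set is a singleton when $e$ belongs to the environment. The extended graph has nodes $V\times[q]$. For each edge $e$ from $v$ to $v'$, and each $z'\in\delta(z,e)$, it has an edge $(z,e,z')$ from $(v,z)$ to $(v',z')$. We say that this edge lies *above* $e$. Owners and the objective are inherited. In a *history extension*, every $\delta(z,e)$ is a singleton.

This covers any finite collection of finite-valued variables, whether written by the players or updated automatically.

**Definition 3 (Contract).** A *contract* in an extension consists of an environment-closed subgame $C$ of the extended graph, and liveness formulae $\varphi_0,\dots,\varphi_{n-1}$ over that graph, such that:

1. each player $j$ alone wins $\varphi_j$ on $C$, and
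2. every loop in $C$ that satisfies all the $\varphi_j$ satisfies $\varphi$.

The contract is *exact* if $C$ is the whole extended graph and $\bigwedge_j\varphi_j$ is equivalent to $\varphi$.

The subgame $C$ expresses any initial conditions and safety commitments that the players adopt. The upper bounds below produce exact contracts, and the lower bounds apply to all contracts.

Let $b(r,k)$ be the least $b$ such that every game whose objective is a GR($r$) formula with at most $k$ distinct predicates has a contract in some extension with at most $2^b$ values.

### 5.4 Bad sequences

A sequence of words is *bad* if no word is a subsequence of a later word. Let $H(q)$ be the greatest $\ell$ for which there is a bad sequence $w_1,\dots,w_\ell$ over $q$ letters with $|w_i|=i$. It is finite by Higman's lemma [14] and König's lemma. Define
$$\alpha(\ell)\triangleq\min\{q\ge1 \mid H(q)\ge\ell\}.$$
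So $\alpha$ is nondecreasing and unbounded.

Let $A_1(m)=2m$, and let $A_{q+1}(m)=A_q^m(1)$, where the exponent denotes iteration. This is the Ackermann hierarchy, and $A_3(m)$ is a tower of $m$ twos.

**Proposition 2 (Growth).**

(a) $\alpha(A_q(\ell+1)-1)\le\alpha(\ell)+q+1$. Hence $\alpha$ is at most of the order of the inverse Ackermann function, and $\alpha(F(\ell))\le\alpha(\ell)+O(1)$ for each primitive recursive $F$.

(b) $\alpha(\ell)\le4$ for $\ell\le A_7(184)/2$.

*Proof.* (a) Consider bad sequences over $q$ letters whose words have lengths $m,m+1,\dots$. Let $f_q(m)$ be $m$ plus the greatest number of words in such a sequence. Then $f_1(m)=m+1$.

Put $g=f_q+1$, and take a new letter $c$. For $t=m-1,\dots,0$ in turn, list the words $c^tu$, where $u$ runs through a longest such sequence that starts at length $g^{m-1-t}(1)$. The resulting sequence is bad, and its lengths run consecutively from $m$ to $g^m(1)-2$. So $f_{q+1}(m)\ge g^m(1)-1$. This gives $f_2\ge A_1$, and $f_{q+1}\ge A_q$ by induction.

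Now continue a bad sequence $w_1,\dots,w_\ell$ by one over $q+1$ fresh letters, starting at length $\ell+1$. This proves the inequality. The last assertion follows because each primitive recursive $F$ satisfies $F(\ell)<A_q(\ell+1)$ for some $q$ and all $\ell\ge2$.

(b) Friedman [16] proved that there is a word $x_1\cdots x_N$ over three letters, with $N>A_7(184)$, whose blocks $x_i\cdots x_{2i}$, for $1\le i\le N/2$, form a bad sequence. Precede these blocks by a fourth letter. ∎

## 6 Construction of contracts

Fix a game with a GR($r$) objective $\varphi$ that has $k$ predicates, and let $\ell=(2^k+1)!$.

### 6.1 Removing one pair at a time

Suppose that the team wins $\varphi$ on a subgame $X$. Consider the subgames $D\subseteq X$ that have the same nodes and the same environment edges as $X$, and on which the team still wins $\varphi$. A *pruning* of $X$ is an inclusion-minimal one.

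**Proposition 3 (Pruning).** Let $D$ be a pruning.

(a) Every maximal loop of $D$ satisfies $\varphi$.

(b) Each node of a player has at most $\ell$ outgoing edges in $D$. It has exactly one if all loops of $D$ satisfy $\varphi$.

*Proof.* (a) Let $K$ be a maximal loop. After taking an edge of $D\setminus K$ from a node of $K$, a play in $D$ never returns to $V(K)$.

Suppose that a player has such an edge $e$ at $v\in V(K)$. Delete the other edges at $v$. The team still wins, by following its old strategy until $v$, taking $e$, and restarting the old strategy. This contradicts minimality. So $K$ is closed in $D$.

By Proposition 1, there is a loop $Y$, environment-closed in $K$, that satisfies $\varphi$ and on which the team wins $\varphi$. Suppose that $Y\ne K$. By strong connectivity, some edge of $K\setminus Y$ starts in $V(Y)$. It belongs to a player. Delete it. The team can use its old strategy until it reaches $V(Y)$, and then its strategy on $Y$. If the environment leaves $Y$, it leaves $K$ forever, and the team restarts the old strategy. This again contradicts minimality, so $K=Y$.

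(b) A strategy with $\ell$ memory states uses at most $\ell$ edges at each node. If all loops satisfy $\varphi$, then any choice of one edge per player node is winning. ∎

Algorithm 1 computes subgames $X_\tau$ and $D_\tau$. An index $\tau$ is a sequence $(p_1,G_1)\cdots(p_d,G_d)$ of distinct pairs $p_i$, each with a guarantee $G_i\in\mathcal G_{p_i}$.

> **Algorithm 1.** Set $D_\varepsilon\leftarrow E$, where $\varepsilon$ is the empty sequence. For each $D_\tau$ obtained, each pair $p$ not listed in $\tau$, and each $G\in\mathcal G_p$:
>
> 1. Let $X$ be the union of all closed subgames of $D_\tau$ that are disjoint from $G$.
> 2. If $X\ne\emptyset$, set $X_{\tau(p,G)}\leftarrow X$, and let $D_{\tau(p,G)}$ be a pruning of $X$.

A union of closed subgames is closed. So the team wins $\varphi$ on $X$, and the pruning exists.

**Proposition 4 (Invariant).** Every loop of $D_\tau$ satisfies all the pairs listed in $\tau$.

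*Proof.* The subgames shrink as $\tau$ is extended, so it suffices to consider its last entry $(p,G)$. A maximal loop of $D_\tau$ satisfies pair $p$ and avoids $G$. So it avoids some $A\in\mathcal A_p$. Every loop inside it also avoids $A$. ∎

### 6.2 Labels

Let $a\ge1$ be least such that $\binom{a}{\lceil a/2\rceil}\ge\alpha(\ell)$. Fix a bad sequence $w_1,\dots,w_\ell$ with $|w_i|=i$, whose letters are subsets of $[a]$ of size $\lceil a/2\rceil$. The set of *labels* is the disjoint union
$$\Lambda=\Lambda_1\cup\dots\cup\Lambda_r,\qquad \Lambda_d=\{d\}\times[a]\ \text{ for } d<r,\qquad |\Lambda_r|=1 .$$

The auxiliary variable takes values in $\Lambda$. A player may write any value when it moves, and the environment leaves the value unchanged. Our formulae will mention only the values written, and never the previous value. So we can work in the graph $\hat E$ on the nodes $V$, in which each player edge $e$ is replaced by parallel edges $(e,\lambda)$, for $\lambda\in\Lambda$. An exact contract on $\hat E$ is an exact contract in the extension.

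**Definition 4 (Blocks).** Order the edges at each player node $v$. For $S=\{e_1<\dots<e_s\}\subseteq E_v$, with $1\le s\le\ell$, and for $1\le d<r$, the *block of depth $d$* is
$$B_d(S)\triangleq\{(e_i,(d,c))\mid i\in[s],\ c\in w_s[i]\}\ \cup\ \big(S\times(\Lambda_{d+1}\cup\dots\cup\Lambda_r)\big).$$
At the two extreme depths, we define only $B_0(E_v)\triangleq E_v\times\Lambda$ and $B_r(\{e\})\triangleq\{e\}\times\Lambda_r$.

Erasing the labels from $B_d(S)$ gives $S$. Also, $B_{d+1}(S')\subseteq B_d(S)$ whenever $S'\subseteq S$.

**Proposition 5 (Blocks do not nest).** If $d\le d'$ and $B_d(S)\subseteq B_{d'}(S')$, then the two blocks are equal.

*Proof.* For $d=0$, the first block contains every labeled edge at the node. For $d\ge1$, it uses a label in $\Lambda_d$, which forces $d'=d$. We also have $S\subseteq S'$. If $d=r$, both sets are singletons. Otherwise, each letter of $w_{|S|}$ is contained in the letter of $w_{|S'|}$ at the same edge, and so equals it. Thus $w_{|S|}$ is a subsequence of $w_{|S'|}$. The sequence is bad, so $S=S'$. ∎

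The players will pass from one subgame of Algorithm 1 to the next one at a time.

**Definition 5 (Stages).** Let $\tau$ have length $d\ge1$, and let $0\le i\le n$. The *stage* $T_{\tau,i}\subseteq\hat E$ has the nodes and the environment edges of $X_\tau$. At a node $v$ of player $j$, it has the edges
$$B_d\big((D_\tau)_v\big)\ \text{ if } j<i,\qquad\qquad B_{d-1}\big((X_\tau)_v\big)\ \text{ if } j\ge i.$$
There is one further stage, $T_{\varepsilon,n}\triangleq\hat E$.

If $\sigma$ is $\tau$ without its last entry, then $(X_\tau)_v=(D_\sigma)_v$ at the player nodes of $X_\tau$. So all these blocks are defined, by Propositions 3 and 4. The stage $T_{\tau,j+1}$ is obtained from $T_{\tau,j}$ by deleting only edges of player $j$, and it has the same nodes.

Each stage assigns a depth to each player. These vectors have the form $(d,\dots,d,d-1,\dots,d-1)$, with the zero vector for $\hat E$. So any two of them are comparable componentwise.

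**Proposition 6 (Common stage).** Suppose that, for each player $j$, a subgame $Z$ is $j$-closed in some stage $T^j$. Then $Z$ is closed in one of these stages.

*Proof.* Let $T$ be a stage among the $T^j$ with the greatest depth vector. At a node $v\in V(Z)$ of player $j$, we have $T^j_v=Z_v\subseteq T_v$. The block $T_v$ is at least as deep as $T^j_v$. By Proposition 5, $Z_v=T_v$. ∎

### 6.3 The contract

For a stage $T$, define
$$\mathrm{Cl}_j(T)\triangleq\Diamond\Box T\ \wedge\bigwedge_{v\text{ owned by }j}\ \bigwedge_{e\in T_v}\big(\Box\Diamond\hat E_v\to\Box\Diamond\{e\}\big),\qquad \mathrm{Cl}(T)\triangleq\bigwedge_j\mathrm{Cl}_j(T).$$
The conjuncts are persistence and strong fairness conditions, of the kind used in [2, 6, 7]. A loop satisfies $\mathrm{Cl}_j(T)$ exactly when it is $j$-closed in $T$. Define
$$\psi_j\triangleq\Big(\bigvee_{T\text{ a stage}}\mathrm{Cl}_j(T)\Big)\ \wedge\ \bigwedge_{\tau\ne\varepsilon}\Big(\mathrm{Cl}(T_{\tau,j})\to\Diamond\Box\,T_{\tau,j+1}\Big).$$
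The first conjunct asks player $j$ to use all its moves in some stage. The second asks it to proceed to the next stage when its turn has come.

**Proposition 7 (Soundness).** A loop that satisfies every $\psi_j$ satisfies $\varphi$.

*Proof.* Let $Z$ be such a loop. By Proposition 6, it is closed in some stage. If $Z$ is closed in $T_{\tau,j}$, with $j<n$, then $\psi_j$ gives $Z\subseteq T_{\tau,j+1}\subseteq T_{\tau,j}$. So $Z$ is closed in $T_{\tau,j+1}$ as well. Hence $Z$ is closed in some $T_{\tau,n}$. Choose such a $\tau$ of greatest length.

Erasing the labels from $Z$ gives a loop $\bar Z$ that is closed in $D_\tau$. Suppose that $\bar Z$ violates a pair $p$. By Proposition 4, $p$ is not listed in $\tau$. The loop $\bar Z$ avoids some $G\in\mathcal G_p$, so $\bar Z\subseteq X_{\tau'}$ for $\tau'=\tau(p,G)$. Then $Z$ is closed in $T_{\tau',0}$, and therefore in $T_{\tau',n}$. This contradicts the choice of $\tau$. ∎

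**Proposition 8 (Realizability).** Player $j$ wins $\psi_j$ on every subgame that is $j$-closed in some stage, and in particular on $\hat E$.

*Proof.* Let $Y$ be a counterexample with the fewest edges. By determinacy and Proposition 1(b), there is a loop $Z$, $j$-closed in $Y$, that violates $\psi_j$, and on which the opponents of $j$ win $\neg\psi_j$.

By transitivity, $Z$ is $j$-closed in a stage, so it satisfies the first conjunct of $\psi_j$. Hence there is a $\tau$ such that $Z$ is closed in $T_{\tau,j}$ and $Z\not\subseteq T_{\tau,j+1}$.

Let $Z'=Z\cap T_{\tau,j+1}$. At each node $v\in V(Z)$ of player $j$, we have $Z'_v=(T_{\tau,j+1})_v\ne\emptyset$. At the other nodes, $Z'_v=Z_v$. So $Z'$ is a subgame, it is $j$-closed in $T_{\tau,j+1}$, and it is smaller than $Y$. Only moves of player $j$ were deleted from $Z$, so the opponents still win $\neg\psi_j$ on $Z'$. This contradicts the choice of $Y$. ∎

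**Theorem 1.** Every game with a GR($r$) objective that has $k$ predicates has an exact contract in an extension with $1+(r-1)a$ values, where $a=O(1+\log\alpha(k))$. If $k$ is at most a tower of 1000 twos, then $4r-3$ values suffice. For fixed $r$, the contract has size polynomial in $n$, $|E|$, and $k$.

*Proof.* Take $\varphi_j\triangleq\varphi\vee\psi_j$. By Propositions 7 and 8, this is an exact contract. By Proposition 2(a), $\alpha(\ell)\le\alpha(k)+O(1)$, which gives the bound on $a$. If $k\le A_3(1000)$, then $\ell\le A_7(184)/2$, so $a\le4$ by Proposition 2(b). There are at most $(n+1)(rk+1)^r$ stages, which bounds the size. ∎

For $r=1$ there is only one value, so no variable is added. This is consistent with the counterexamples of [3], which concern GR(1) assumptions over nodes.

## 7 Nonexistence of contracts with few bits

### 7.1 Agreements

Fix a contract in some extension. An *agreement* is a subgame of $C$ on which each player $j$ wins $\varphi_j$. In particular, $C$ is an agreement. The next proposition is all that the lower bounds use about contracts.

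**Proposition 9 (Agreements).**

(a) Suppose that, for each $j$, a subgame $Z$ is $j$-closed in some agreement. Then $Z$ is an agreement.

(b) Every agreement $T$ contains a loop that is environment-closed in $T$, is an agreement, and satisfies $\varphi$.

*Proof.* Part (a) follows from Proposition 1(a). For (b), let $Y$ be a minimal agreement that is environment-closed in $T$. Fix $j$. By Proposition 1(b), $Y$ contains a loop $X$ that satisfies $\varphi_j$, on which $j$ wins $\varphi_j$, and which is closed in $Y$ for all other owners. By Proposition 1(a), the other players win their formulae on $X$ too. So $X=Y$ by minimality. Thus $Y$ is a loop that satisfies every $\varphi_j$, and hence $\varphi$. ∎

The games below have two players and a single environment node, the *hub*, through which every cycle passes. The edges that leave it are the *hub edges*. Its copies in an extension are the *hub nodes*.

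Let $M$ be a nonempty set of hub edges. Suppose that an agreement $T$ contains, at each of its hub nodes, all the edges above $M$. Deleting its other hub edges leaves an agreement, by part (a). We write $T|M$ for a loop obtained from that agreement by part (b). It is an agreement, it satisfies $\varphi$, and at each of its hub nodes it has exactly the edges above $M$.

### 7.2 Nonexistence of a constant bound for GR(2)

We first show that labelings like those of Section 6.2 do not exist on very large sets.

**Proposition 10 (Nested labelings).** For each finite alphabet $\Sigma$, there is a number $m$, bounded by a fixed primitive recursive function of $H(|\Sigma|)$, with the following property. For any maps $c_S:S\to\Sigma$, indexed by the nonempty sets $S\subseteq[m]$, there are $S\subsetneq S'$ such that $c_{S'}$ agrees with $c_S$ on $S$.

*Proof.* Let $N=H(|\Sigma|)+1$, so that $N>|\Sigma|$. Read $c_S$, in increasing order of $S$, as a word of length $|S|$. Apply Ramsey's theorem to the subsets of sizes $1,\dots,N$ in turn. For some $m$ that is primitive recursive in $N$, this gives an $N$-element set all of whose $i$-element subsets carry the same word $u_i$, for each $i\le N$.

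The sequence $u_1,\dots,u_N$ is too long to be bad. So some $u_i$ is a subsequence of a later $u_{i'}$. Take any $i'$-element subset as $S'$, and let $S$ consist of the positions of this subsequence. ∎

Fix $q$. Let $\Sigma$ be the set of triples of binary relations on $[q]$, so $|\Sigma|=2^{3q^2}$. Take $m$ from Proposition 10. List the nonempty subsets of $[m]$ as $S_1,\dots,S_L$, in order of nondecreasing size. Let $K$ be least such that every coloring of the two-element subsets of $[K]$ with two colors has a monochromatic set of size $L$.

Call the elements of $[K]$ *phases*. A *question to player $j$* is a pair $u=(j,I)$, where $I\subseteq[K]$ and $|I|=L$. The *answers* are the elements of $[m]\cup\{\star\}$. For each phase $s$, define a set $S_s(u)$ of *allowed* answers:

- If $j=0$ and $s$ is the $p$-th smallest element of $I$, then $S_s(u)=S_p$.
- If $j=1$ and $s$ is the $p$-th largest element of $I$, then $S_s(u)=S_p$.
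- If $s\notin I$, then $S_s(u)=\{\star\}$.

It follows that, for $s\in I$ and any phase $s'$,
$$S_{s'}(u)\subseteq S_s(u)\quad\Longrightarrow\quad\begin{cases}s'\le s&\text{if } j=0,\\ s'\ge s&\text{if } j=1.\end{cases}\tag{1}$$

The game proceeds in *rounds*. A round is a path of three edges from the hub to the hub, chosen by the environment, player 0, and player 1, in that order. Once two rounds diverge, they meet again only at the hub. The environment either announces a phase or asks a question. The player who is asked chooses any answer. All other moves are forced.

The objective holds if two different announcements recur. Otherwise, it requires the following.

- **(i)** If the announcement of $s$ recurs, then every recurring answer to a question $u$ is in $S_s(u)$.
- **(ii)** If exactly two questions $u,u'$ recur, then there is a phase $s$ such that all answers in $S_s(u)$ to $u$, and all answers in $S_s(u')$ to $u'$, recur.

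This is a GR(2) objective, because each requirement is an implication between monotone formulae. For (i), if an announcement recurs together with an answer that it does not allow, then two announcements recur. For (ii), if two questions recur, then two announcements recur, or three questions recur, or two distinct questions receive all the answers allowed by some phase.

The team wins by remembering the last announced phase $s$, initially arbitrary, and cycling through $S_s(u)$ separately for each question $u$.

The number $k$ of predicates is at most $2^{|E|}$, which is bounded by a primitive recursive function of $H(|\Sigma|)$. By Proposition 2(a),
$$\alpha(k)\le2^{3q^2}+O(1).\tag{2}$$

**Proposition 11 (Nonexistence for GR(2)).**

ASSUME: The synchronous game above, and an extension with at most $q$ values.

PROVE: The extension has no contract.

Suppose that it has one.

⟨1⟩1. For each phase $s$, let $T^s=C|M_s$, where $M_s$ consists of the announcement of $s$ and all the questions. Then $T^s$ contains only answers allowed in phase $s$.

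*Proof.* The loop $T^s$ satisfies (i).

⟨1⟩2. Define the *type* in $T^s$ of a round $e_1e_2e_3$ as the triple of relations $\{(z,z')\mid(z,e_i,z')\in T^s\}$, for $i=1,2,3$. Say that a question $u=(j,I)$ *nests $s$ in $t$* if $s,t\in I$, $S_s(u)\subsetneq S_t(u)$, and every round that answers $u$ within $S_s(u)$ has the same type in $T^s$ and $T^t$. Then every question nests some phase in another.

*Proof.* The map $s\mapsto S_s(u)$ is a bijection from $I$ to the nonempty subsets of $[m]$. Label each answer in $S_s(u)$ by the type of its round in $T^s$, and apply Proposition 10.

⟨1⟩3. There are phases $s<t$, a question $u_0$ to player 0 that nests $s$ in $t$, and a question $u_1$ to player 1 that nests $t$ in $s$.

*Proof.* Color $\{s<t\}$ red if some question to player 0 nests $s$ in $t$, and blue otherwise. Let $I$ be a monochromatic set of size $L$. By ⟨1⟩2 for the question $(0,I)$, and by (1), its color is red. By ⟨1⟩2 and (1) again, the question $u_1=(1,I)$ nests some $t\in I$ in some $s\in I$ with $s<t$. This pair is red, which gives $u_0$.

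⟨1⟩4. Let $Y$ consist of the edges of the rounds that answer $u_0$ within $S_s(u_0)$, or $u_1$ within $S_t(u_1)$. Then $T^s$ and $T^t$ have the same set $Z$ of edges above $Y$, and $Z$ is an agreement with both questions at each of its hub nodes.

*Proof.* By ⟨1⟩3, these rounds have equal types in $T^s$ and $T^t$. So $Z$ is well defined, and it is nonempty because $T^s$ contains both questions. Every endpoint of an edge of $Z$ is a node of both $T^s$ and $T^t$. If it is a hub node, then both questions leave it in $Z$. If it belongs to player 0, then all edges of $T^s$ that leave it lie above $Y$, because the move is either forced or an answer to $u_0$, to which ⟨1⟩1 applies. The same holds for player 1 and $T^t$. So $Z$ is a subgame, $0$-closed in $T^s$ and $1$-closed in $T^t$. Apply Proposition 9(a).

⟨1⟩5. Q.E.D.

*Proof.* The loop $Z|\{u_0,u_1\}$ satisfies (ii). So some phase $s'$ has $S_{s'}(u_0)\subseteq S_s(u_0)$ and $S_{s'}(u_1)\subseteq S_t(u_1)$. By (1), $t\le s'\le s$, which contradicts $s<t$. ∎

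### 7.3 The role of the rank

Fix $m\ge1$. The next game has $m$ *channels* and $4m$ *tasks*, of which each player owns $2m$. For every channel $i$ and task $c$, there are two hub edges. The edge $\mathrm{ban}_i(c)$ is a self-loop. The edge $\mathrm{ask}_i(c)$ leads to a node $v_c$ of the owner of $c$. From $v_c$, two edges $\mathrm{act}(c)$ and $\mathrm{pass}(c)$ return to the hub.

The objective consists of the following pairs.

- **(iii)** For each $i$ and $c$: if $\mathrm{ban}_i(c)$ and $\mathrm{act}(c)$ recur, then another ban on channel $i$ recurs, or an ask of $c$ on another channel recurs.
- **(iv)** For each $i$: if asks to both players recur on channel $i$, then some act or some ban recurs.

The number of pairs and the number of predicates are both at most $15m^2$. The team wins by passing after $\mathrm{ask}_i(c)$ exactly when the latest ban on channel $i$ was $\mathrm{ban}_i(c)$.

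**Proposition 12 (Nonexistence for large rank).**

ASSUME: This game has a contract in an extension with $q$ values.

PROVE: $q^2\ge m/24$.

For an agreement $T$ and a task $c$, let $T[c]$ be the set of all hub nodes of $T$, together with the edges of $T$ above $\mathrm{act}(c)$ and $\mathrm{pass}(c)$. Define $\Phi(T)=\sum_c|T[c]|$. This is monotone in $T$, and at most $12mq^2$.

For a set $B$ of tasks, let $M(i,B)$ consist of all asks and bans of tasks in $B$ on channels $1,\dots,i$. In the first three steps, assume that $B$ contains at least $m$ tasks of each player, and that $T$ is an agreement with all edges above $M(i,B)$ at each of its hub nodes.

⟨1⟩1. For $c\in B$, let
$$T^c=T\,\big|\,\big(M(i-1,B\setminus\{c\})\cup\{\mathrm{ask}_i(c')\mid c'\in B\}\cup\{\mathrm{ban}_i(c)\}\big).$$
Then $T^c$ has no edge above $\mathrm{act}(c)$.

*Proof.* The loop $T^c$ satisfies (iii).

⟨1⟩2. If $c_0,c_1\in B$ belong to players 0 and 1 respectively, then $T^{c_0}[c_1]\ne T[c_1]$ or $T^{c_1}[c_0]\ne T[c_0]$.

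*Proof.* Suppose that both are equalities. Then $T$, $T^{c_0}$, and $T^{c_1}$ have the same hub nodes. Form a subgame $Z$ as follows. At each of these nodes, take the edges above $\mathrm{ask}_i(c_0)$ and $\mathrm{ask}_i(c_1)$. At each node so reached by $\mathrm{ask}_i(c_j)$, take all the edges of $T^{c_j}$.

By the equalities, $Z$ is contained in both $T^{c_0}$ and $T^{c_1}$. It is $j$-closed in $T^{c_j}$, and so is an agreement. It has no act and no ban, so its environment-closed loops violate (iv). This contradicts Proposition 9(b).

⟨1⟩3. Some $c\in B$ has $\Phi(T^c)\le\Phi(T)-m/2$.

*Proof.* One of the alternatives in ⟨1⟩2 holds for at least half of the pairs $(c_0,c_1)$. By averaging, some $c$ has $T^c[c']\subsetneq T[c']$ for at least $m/2$ tasks $c'$.

⟨1⟩4. Q.E.D.

*Proof.* Start with $T=C$ and all the tasks. Apply ⟨1⟩3 for $i=m,\dots,1$, each time replacing $T$ by $T^c$ and $B$ by $B\setminus\{c\}$. The assumptions are preserved. So $m^2/2\le12mq^2$. ∎

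We can now combine the bounds.

**Theorem 2.** For $2\le r\le k$,
$$\max\Big\{\tfrac14\log r,\ \tfrac12\log\log\alpha(k)\Big\}-O(1)\ \le\ b(r,k)\ \le\ \log r+\log\log\alpha(k)+O(1).$$
The upper bound is attained by exact contracts. Both lower bounds hold with two players, and the second holds for synchronous games.

*Proof.* The upper bound is Theorem 1. For the first lower bound, apply Proposition 12 with $m=\lfloor\sqrt{r/15}\rfloor$. For the second, take the largest $q$ for which the right side of (2) is less than $\alpha(k)$. Then the game of Proposition 11 has fewer than $k$ predicates, and $q=\Omega(\sqrt{\log\alpha(k)})$. Values of $r$ and $k$ too small for these choices are absorbed in the constant. ∎

**Corollary 1.** For arbitrary liveness objectives with $k$ predicates, the worst-case number of auxiliary bits is $\Theta(\log k)$.

*Proof.* The lower bound is Theorem 2 with $r=k$. For the upper bound, fix $0\le i\le k$. Consider the sets of $i$ predicates such that $\varphi$ is violated when exactly those predicates recur. Require that, if all members of one such set recur, then at least $i+1$ predicates recur. This is an implication between monotone formulae, and the conjunction of these implications over $i$ is equivalent to $\varphi$. So $\varphi$ is a GR($k+1$) formula with at most $2^k$ predicates. Apply Theorem 1, using $\alpha(2^k)\le\alpha(k)+O(1)\le k+O(1)$. ∎

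## 8 History variables

The labels of Section 6 express what a player is willing to do. A history variable records only what has already happened. We show that this makes a large difference.

Fix $m\ge1$, and consider a synchronous game with rounds as in Section 7.2. The environment chooses an *announcement* $s\in\{0,1\}^m$, a *datum* $x\in\{0,1\}^{2m}$, or a *question* $i\in[m]$. After a question, player 0 and then player 1 each choose to act or to pass. All other moves are forced.

The objective holds if two different announcements recur. Otherwise, it requires the following.

- **(v)** If the announcement $s$ recurs, then for each $i$, player $s_i$ acts on question $i$ only finitely often.
- **(vi)** If some question recurs, then some act recurs if, and only if, two different data recur.

This is a liveness formula over $O(m)$ predicates. They describe the value of each bit of an announcement or datum, the acts of each player on each question, and the occurrence of a question.

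Each requirement is an implication between monotone formulae over these predicates. For (v), if an announcement recurs together with an act that it forbids, then two announcements recur. For (vi), if a question recurs and either side of the equivalence holds, then both sides hold or two announcements recur. So the objective is also a GR(2) formula with $2^{O(m)}$ predicates.

The team wins as follows. It remembers the last announcement $s$, and raises a flag whenever a datum differs from the previous one. On question $i$, if the flag is raised, then player $1-s_i$ acts and the flag is lowered. In all other cases the players pass.

**Proposition 13 (Nonexistence with history variables).**

ASSUME: A history extension of this game with $q<2^m$ values.

PROVE: The extension has no contract.

Suppose that it has one. Let $\delta_x:[q]\to[q]$ be the effect of the round with datum $x$.

⟨1⟩1. There is a datum $x^*$ such that, for each $z\in[q]$, some datum $x_z\ne x^*$ has $\delta_{x_z}(z)=\delta_{x^*}(z)$.

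*Proof.* For each $z$, at most $q$ data send $z$ to a value to which no other datum sends it. This excludes at most $q^2<2^{2m}$ data.

⟨1⟩2. Let $T^s=C|M_s$, where $M_s$ consists of the announcement $s$, all data, and all questions. Let $U^s=T^s|M^*$, where $M^*$ consists of $x^*$ and all questions. Then $T^s$ has no act of player $s_i$ on question $i$, and $U^s$ has no act at all.

*Proof.* By (v) and (vi), respectively.

⟨1⟩3. Let $R_s$ be the set of values at the hub nodes of $U^s$. There are $s,t,i$ such that $s_i=0$, $t_i=1$, and $R=R_s\cap R_t$ is nonempty.

*Proof.* The $2^m$ nonempty sets $R_s\subseteq[q]$ cannot be pairwise disjoint. Choose two that meet, and a position at which their announcements differ.

⟨1⟩4. Let $Z$ consist of three rounds from each hub node with a value $z\in R$: datum $x^*$, datum $x_z$, and question $i$ followed by two passes. Then $Z$ is an agreement.

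*Proof.* The first and third rounds lie in both $U^s$ and $U^t$, so they end with a value in $R$. By ⟨1⟩1, so does the second. Both $T^s$ and $T^t$ contain every datum round from each of their hub nodes. Hence $Z$ is a subgame of both.

At each node of $Z$ owned by player 0, the agreement $T^s$ has only one edge, by ⟨1⟩2 and because the variable is history-determined. The same holds for player 1 and $T^t$. Apply Proposition 9(a).

⟨1⟩5. Q.E.D.

*Proof.* Every environment-closed loop of $Z$ has a question and two different data, but no act and no announcement. So it violates (vi), which contradicts Proposition 9(b). ∎

**Theorem 3.** Suppose that only history extensions are allowed. For each fixed $r\ge2$, the worst-case number of auxiliary bits for GR($r$) objectives with $k$ predicates is $\Theta(\log k)$. For arbitrary liveness objectives with $k$ predicates, it is $\Omega(k)$. The lower bounds hold for synchronous games with two players.

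*Proof.* The lower bounds follow from Proposition 13 and the two descriptions of its objective.

The upper bound is the usual reduction to a parity game. One counter for each conjunction, followed by an appearance record for the resulting $2r$ events, gives a deterministic parity automaton for $\varphi$. For fixed $r$, it has $k^{O(1)}$ states. Use its state as the history variable. In the extension, the team has a positional strategy that wins from every node [11, 12]. Let $\varphi_j$ say that $\varphi$ holds, or that player $j$ eventually always follows this strategy. This is an exact contract. ∎

Two questions remain. The formulae of Theorem 1 contain strong fairness conditions, so their rank can exceed $r$. We have not determined the number of bits needed when the component specifications must also be GR($r$). We also do not know whether the term $\log r$ in Theorem 2 is necessary in synchronous games.

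## References

[1] M. Abadi and L. Lamport, "Conjoining specifications," *ACM TOPLAS*, vol. 17, 1995.

[2] K. Chatterjee, T. A. Henzinger, and B. Jobstmann, "Environment assumptions for synthesis," *CONCUR*, 2008.

[3] I. Filippidis and R. M. Murray, "Symbolic construction of GR(1) contracts for synchronous systems with full information," arXiv:1508.02705, 2015.

[4] I. Filippidis and R. M. Murray, "Symbolic construction of GR(1) contracts for systems with full information," *American Control Conference*, 2016.

[5] I. Filippidis, *Decomposing formal specifications into assume-guarantee contracts for hierarchical system design*, Ph.D. thesis, California Institute of Technology, 2019.

[6] A. Anand, K. Mallik, S. P. Nayak, and A.-K. Schmuck, "Computing adequately permissive assumptions for synthesis," *TACAS*, 2023.

[7] A. Anand, S. P. Nayak, and A.-K. Schmuck, "Contract-based distributed synthesis in two-objective parity games," arXiv:2307.06212, 2023.

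[8] G. Avni, T. A. Henzinger, K. Mallik, S. Sadhukhan, and K. S. Thejaswini, "Decoupled planning for multiple omega-regular objectives," arXiv:2605.13185, 2026.

[9] J. R. Büchi and L. H. Landweber, "Solving sequential conditions by finite-state strategies," *Trans. Amer. Math. Soc.*, vol. 138, 1969.

[10] Y. Gurevich and L. Harrington, "Trees, automata, and games," *STOC*, 1982.

[11] W. Thomas, "On the synthesis of strategies in infinite games," *STACS*, 1995.

[12] W. Zielonka, "Infinite games on finitely coloured graphs with applications to automata on infinite trees," *Theoret. Comput. Sci.*, vol. 200, 1998.

[13] S. Dziembowski, M. Jurdziński, and I. Walukiewicz, "How much memory is needed to win infinite games?" *LICS*, 1997.

[14] G. Higman, "Ordering by divisibility in abstract algebras," *Proc. London Math. Soc.* (3), vol. 2, 1952.

[15] F. P. Ramsey, "On a problem of formal logic," *Proc. London Math. Soc.* (2), vol. 30, 1930.

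[16] H. M. Friedman, "Long finite sequences," *J. Combin. Theory Ser. A*, vol. 95, 2001.
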